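# How Gaussian is a Krylov sample? Dimension-free total variation bounds for the Lanczos sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos method for sampling from a large Gaussian random vector applies a polynomial filter to white noise. The polynomial depends on the noise, so the output is not Gaussian. In this paper, we determine how far from Gaussian it is. For every precision matrix, the total variation error after $m$ steps is at most a constant times $m\mathcal E_m$, where $\mathcal E_m$ is the error of the best fixed filter of the same degree. The factor $m$ cannot be improved, and once $\mathcal E_m$ is small the error is at least a constant times $\mathcal E_m$. We also show that stopping when the conjugate gradient residual is small controls the total variation error. None of the constants depends on the dimension or the condition number. In particular, the preconditioned sampler for log-Gaussian Cox processes converges super-geometrically in total variation, uniformly in the mesh.

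**Keywords:** Lanczos algorithm; Krylov subspace; Gaussian random vector; Total variation; Stopping rule; Log-Gaussian Cox process.

## 1 Introduction

When a precision matrix $Q$ is too large to factorise, a standard way to sample from $N(0,Q^{-1})$ is to draw $z\sim N(0,I)$ and approximate $Q^{-1/2}z$ by the Lanczos method (Aune et al., 2013; Chow and Saad, 2014). Simpson et al. (2013) showed that, with a good preconditioner, the number of steps need not grow with the dimension. They compared the method favourably with geometrically ergodic Markov chains. They also noted that its output is a non-linear function of $z$, and argued on practical grounds that this is harmless.

Markov chains, however, are judged in total variation, while the Lanczos method is judged by the distance between two vectors. The second does not control the first: rounding an exact sample to a hundred decimal places puts it at total variation distance one from its target. We therefore ask how far the *law* of a Krylov sample is from the Gaussian, and whether letting the filter depend on the noise helps or hurts.

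The distance between the vectors is well understood. Ilić et al. (2010) bound it by the conjugate gradient residual, and Akhtar et al. (2026) bound it for a Lanczos sampler used in diffusion models. Amsel et al. (2023), Schweitzer (2025) and Chen and Persson (2026) compare the Lanczos approximation with the best one in the Krylov subspace. The total variation guarantees that we know of concern modified algorithms. Chewi et al. (2023) use a fixed polynomial, built from known bounds on the spectrum, so that the output is exactly Gaussian. Their cost grows with the dimension, which is unavoidable in the worst case (see also Zhou and Suzuki, 2026). Closest to our question, Stephenson et al. (2022) treat a Krylov sampler whose output is smoothed with independent noise, taken from a nugget in the covariance.

Here we analyse the unmodified sampler, one matrix at a time, with neither smoothing nor knowledge of the spectrum. Section 2 recalls the method and introduces a benchmark. Section 3 compares the two from above and below. Section 4 treats the sampler as it is usually run, with a number of steps that depends on the noise. The log-Gaussian Cox process serves as a running example, and Section 5 lists what remains open. The main proofs are in the appendices.

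## 2 The Krylov sampler and its linear competitors

Let $Q$ be an $n\times n$ symmetric positive definite matrix and let $z\sim N(0,I)$. Let the columns of $V_m$ be an orthonormal basis of $\operatorname{span}\{z,Qz,\dots,Q^{m-1}z\}$ and put $T_m=V_m^TQV_m$. The Krylov sampler returns
$$x_m=V_mT_m^{-1/2}V_m^Tz .$$
We write $r_m$ for the residual after $m$ conjugate gradient steps on $Qy=z$, started from zero. For a random vector $y$, we write $\mathrm{TV}(y)$ for the total variation distance between its law and $N(0,Q^{-1})$. Arithmetic is exact throughout, and $c,C$ denote positive absolute constants that may change from line to line.

The natural competitor is a linear filter $p(Q)z$, with $p$ chosen before seeing $z$ by someone who knows the whole spectrum. Its best root-mean-square error, in the norm defined by $Q$, is
$$\mathcal E_m=\min_{\deg p<m}\|I-Q^{1/2}p(Q)\|_F .$$
This is also a benchmark in total variation. If $p(Q)$ is positive definite, then $\mathrm{TV}(p(Q)z)$ lies between $1/100$ and $3/2$ times $\min\{1,\|I-Qp(Q)^2\|_F\}$ (Devroye et al., 2018). So, when $\mathcal E_m\le1/2$, the best such filter has total variation error of order $\mathcal E_m$.

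The benchmark can be bounded with the usual tools for conjugate gradients. By (4) below,
$$\mathcal E_m\le\|q(Q)\|_F \tag{1}$$
for every polynomial $q$ of degree $m$ with positive roots and $q(0)=1$.

## 3 The price of non-linearity: A comparison with the best fixed filter

The most obvious diagnostic cannot see the error of the Krylov sampler, because $x_m^TQx_m=\|z\|^2$ is exactly $\chi^2_n$ for every $m$. The following theorem describes what the best diagnostic can see.

**Theorem 1.** *For every $n$, $m$ and $Q$:*

*(a) $\mathrm{TV}(x_m)\le Cm\,\mathcal E_m$;*

*(b) if $\mathcal E_m\le1/2$, then $\mathrm{TV}(x_m)\ge c\,\mathcal E_m/m$;*

*(c) if $\mathcal E_m\le c/m^3$, then $\mathrm{TV}(x_m)\ge c\,\mathcal E_m$.*

Thus the sampler, which knows nothing about the spectrum, loses at most a factor of order $m$ against the best fixed filter. At high accuracy it gains at most a constant. The loss can really occur.

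**Proposition 1.** *For every $m\ge2$ there are matrices $Q$ of order $m+1$, with condition number arbitrarily close to one and $\mathcal E_m>0$ arbitrarily small, such that $\mathrm{TV}(x_m)\ge cm\,\mathcal E_m$.*

The mechanism is overfitting. When $z$ happens to be nearly orthogonal to an isolated eigenvector, the Lanczos polynomial stops fitting that eigenvalue. Each such event is rare, but it moves probability of order $\mathcal E_m$, and there can be about $m$ of them.

Taking a Chebyshev polynomial in (1) gives
$$\mathrm{TV}(x_m)\le Cm\sqrt n\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^m,$$
where $\kappa$ is the condition number. As the sampler is exact after $n$ steps, $O(\min\{n,\sqrt\kappa\log(n/\varepsilon)\})$ steps give error $\varepsilon$. This is the guarantee of Chewi et al. (2023), now for the ordinary Lanczos method. For structured spectra, Theorem 1 gives much more.

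### 3.1 Running example: Mesh-independent accuracy for log-Gaussian Cox processes

Simpson et al. (2013) draw proposals with precision $Q_0+H$, where $Q_0=FF^T$ is a stationary prior precision and $H$ is the diagonal Fisher information. They run the sampler on $I+K$, with $K=F^{-1}HF^{-T}$, and multiply the result by $F^{-T}$. The last step does not change total variation distances. The trace of $K$ is the prior marginal variance times a Riemann sum of the current intensity, so it stays bounded as the lattice is refined.

**Corollary 1.** *If $Q=I+K$ with $K\succeq0$ and $\operatorname{tr}K\le\tau$, then $\mathrm{TV}(x_m)\le Cm(\tau/m)^m$.*

*Proof.* We may assume $m<n$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $K$, and use (1) with roots $1,1+\mu_1,\dots,1+\mu_{m-1}$. Then $q(1+\mu_i)=0$ for $i<m$, and $|q(1+\mu_i)|\le\mu_1\cdots\mu_{m-1}\mu_i$ otherwise. By the inequality of arithmetic and geometric means, $\mathcal E_m\le\mu_1\cdots\mu_{m-1}\sum_{i\ge m}\mu_i\le(\tau/m)^m$. ∎

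The super-geometric convergence reported by Simpson et al. (2013) therefore holds in the metric in which Markov chains are assessed.

## 4 When is it safe to stop? The residual as a certificate

In practice $\mathcal E_m$ is unknown, and the sampler is stopped at
$$M=\min\{j\ge1:\|r_j\|\le\varepsilon\}.$$
The output $x_M$ is now a discontinuous function of $z$. Regions of noise that stop at different times may be mapped on top of one another, and Theorem 1 does not apply. Nevertheless, the rule is sound.

**Theorem 2.** *For every $n$, $m$, $Q$ and $0<\varepsilon\le1/2$,*
$$\mathrm{TV}(x_M)\le\mathbb P(M>m)+Cm^2\varepsilon\log^2(m/\varepsilon). \tag{2}$$

The right-hand side involves only the tolerance and the distribution of the iteration count, which is observed on every run. Note that the tolerance is absolute, rather than relative to $\|z\|\approx\sqrt n$.

### 4.1 Running example: The stopped sampler

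In the setting of Corollary 1, optimality of conjugate gradients gives $\|r_m\|\le\sqrt{1+\tau}\,\|q(Q)z\|$ for the polynomial used there. Hence $\mathbb P(M>m)\le\sqrt{1+\tau}\,(\tau/m)^m/\varepsilon$. Taking $m$ of order $\tau+\log(1/\varepsilon)$ in (2) gives $\mathrm{TV}(x_M)=O(\varepsilon\log^4(1/\varepsilon))$, with a constant that depends only on $\tau$. One tolerance serves for every mesh.

## 5 Conclusion

The non-linearity of the Krylov sampler costs at most a factor of order $m$ in total variation, and sometimes that much. Since total variation errors add, an algorithm that calls the sampler repeatedly can be coupled with its exact counterpart, with failure probability at most the sum of the bounds above.

Three problems remain. The first is to find the correct power of $m$ in Theorem 2 and the full range of validity of Theorem 1(c); we claim optimality for neither. The second is to obtain numerically useful constants. The third is rounding error, whose effect would have to be measured in a weaker metric.

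## References

Akhtar, M. S., El Gadarri, A., Farias, V. F. and Jozefiak, A. D. (2026). The value of covariance matching in Gaussian DDPMs and the Lanczos sampler. arXiv:2605.22723.

Amsel, N., Chen, T., Greenbaum, A., Musco, C. and Musco, C. (2023). Nearly optimal approximation of matrix functions by the Lanczos method. arXiv:2303.03358.

Aune, E., Eidsvik, J. and Pokern, Y. (2013). Iterative numerical methods for sampling from high dimensional Gaussian distributions. *Stat. Comput.* 23.

Chen, T. and Persson, D. (2026). Optimal near-optimality bounds for the Lanczos method for matrix functions. arXiv:2608.07160.

Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2023). Query lower bounds for log-concave sampling. arXiv:2304.02599.

Chow, E. and Saad, Y. (2014). Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions. *SIAM J. Sci. Comput.* 36.

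Devroye, L., Mehrabian, A. and Reddad, T. (2018). The total variation distance between high-dimensional Gaussians with the same mean. arXiv:1810.08693.

Gratton, S., Titley-Peloquin, D., Toint, P. and Tshimanga Ilunga, J. (2014). Differentiating the method of conjugate gradients. *SIAM J. Matrix Anal. Appl.* 35.

Ilić, M., Turner, I. W. and Simpson, D. P. (2010). A restarted Lanczos approximation to functions of a symmetric matrix. *IMA J. Numer. Anal.* 30.

Kane, D. M. (2012). A structure theorem for poorly anticoncentrated Gaussian chaoses and applications to the study of polynomial threshold functions. arXiv:1204.0543.

Kelley, Z. and Meka, R. (2022). Random restrictions and PRGs for PTFs in Gaussian space. *Computational Complexity Conference*.

Ramer, R. (1974). On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15.

Schweitzer, M. (2025). Near instance optimality of the Lanczos method for Stieltjes and related matrix functions. arXiv:2503.04427.

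Simpson, D. P., Turner, I. W., Strickland, C. M. and Pettitt, A. N. (2013). Scalable iterative methods for sampling from massive Gaussian random vectors. arXiv:1312.1476.

Stephenson, A., Allison, R. and Pyzer-Knapp, E. (2022). Provably reliable large-scale sampling from Gaussian processes. arXiv:2211.08036.

Zhou, H. and Suzuki, T. (2026). On complexity of Gaussian sampling. arXiv:2610.20492.

## A The sampler as a transformation of the noise

By rotation, take $Q=\operatorname{diag}(\lambda_i)$. Put $Z=\operatorname{diag}(z)$ and work on the set where every $z_i\ne0$. The sampler is exact, and $\mathcal E_m=0$, once $m$ reaches the number of distinct eigenvalues, so we never run it further.

### A.1 An integral of least squares problems

We use the usual integral representation of the error (see Ilić et al., 2010). Let $d\nu(s)=ds/(\pi\sqrt s)$ on $(0,\infty)$, so that $t^{-1/2}=\int(t+s)^{-1}d\nu$. For $q$ as in (1), put $\rho(s)=1/q(-s)\in(0,1)$ and
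$$p_q(t)=\int\frac{1-\rho(s)q(t)}{t+s}\,d\nu(s). \tag{3}$$
This is a polynomial of degree less than $m$, and for $t>0$,
$$1-\sqrt t\,p_q(t)=q(t)h(t),\qquad h(t)=\int\frac{\sqrt t\,\rho(s)}{t+s}\,d\nu(s)\in(0,1). \tag{4}$$
In particular, $p_q$ interpolates $t^{-1/2}$ at the roots of $q$.

From now on, $q$ is the conjugate gradient residual polynomial. Its roots are the eigenvalues of $T_m$. It is standard that $r_m=q(Q)z$, that $x_m=p_q(Q)z$, and that
$$\sum_iz_i^2q(\lambda_i)f(\lambda_i)=0\qquad(\deg f<m). \tag{5}$$
Define
$$g_i=q(\lambda_i)h(\lambda_i),\qquad e=Zg,\qquad w=Q^{1/2}x_m=z-e .$$
Then $\|e\|\le\|r_m\|$, and $\mathrm{TV}(x_m)$ is the distance between the laws of $w$ and $z$.

For $s\ge0$, define
$$\gamma_{s,i}=\frac{\rho(s)q(\lambda_i)}{\sqrt{\lambda_i+s}},\qquad D_s=\operatorname{diag}\sqrt{\frac{\lambda_i}{\lambda_i+s}},\qquad \mathcal W_s=\big\{(\sqrt{\lambda_i+s}\,f(\lambda_i))_i:\deg f<m\big\}.$$
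By (4), $g=\int D_s\gamma_s\,d\nu$. The vectors $(f(\lambda_i)/\sqrt{\lambda_i+s})_i$ with $\deg f\le m$ and $f(-s)=1$ form a fixed translate of $\mathcal W_s$. By (5), $\gamma_s$ minimises $\|Z\gamma\|$ over this translate. Let $P_s$ be the orthogonal projector onto $Z\mathcal W_s$.

### A.2 Injectivity and change of variables

**Lemma 1.** *The map $z\mapsto w$ is injective on $\{z:\max_i|g_i|<1\}$. The Jacobian matrix of $e$ is similar to $S\operatorname{diag}(g)$, where $\|S\|\le1$ and each $1-S_{ii}$ is twice a weighted average over $s$ of $(P_s)_{ii}$.*

*Proof.* Put $y_s=Z\gamma_s$, so that $e=\int D_sy_s\,d\nu$. Introduce the diagonal matrices $A=\int\rho D_s^2\,d\nu$ and $B=\operatorname{diag}(q(\lambda_i)/\sqrt{\lambda_i})$. Then $\operatorname{diag}(\gamma_s)=\rho D_sB$ and $\operatorname{diag}(g)=AB$.

Differentiating the normal equations $Z^2\gamma_s\perp\mathcal W_s$ gives $Z\,d\gamma_s=-2P_s\operatorname{diag}(\gamma_s)\,dz$. So the Jacobian of $y_s$ is $(I-2P_s)\operatorname{diag}(\gamma_s)$, a form of the formula of Gratton et al. (2014). The Jacobian of $e$ is therefore
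$$\Big(\int\rho D_s(I-2P_s)D_s\,d\nu\Big)B=A^{1/2}SA^{1/2}B,$$
where this equation defines $S$. As $-I\preceq I-2P_s\preceq I$, the statements about $S$ follow.

Let primes refer to a second point $z'$. Since $\gamma_s-\gamma'_s\in\mathcal W_s$, the two sets of normal equations give
$$\|y_s-y'_s\|^2-\sum_i\gamma_{s,i}\gamma'_{s,i}(z_i-z'_i)^2=\sum_i(z_i^2\gamma_{s,i}-z_i'^2\gamma'_{s,i})(\gamma_{s,i}-\gamma'_{s,i})=0. \tag{6}$$
Suppose that $w=w'$, so that $\Delta=z-z'=\int D_s(y_s-y'_s)\,d\nu$. Put $\bar A=\int\sqrt{\rho\rho'}\,D_s^2\,d\nu$, and note that $\bar A_{ii}^2\le A_{ii}A'_{ii}$. Pair $\Delta$ with $\bar A^{-1}\Delta$. By (6) and Cauchy–Schwarz,
$$\Delta^T\bar A^{-1}\Delta\le(\Delta^T\bar A^{-1}\Delta)^{1/2}\Big(\sum_i|B_{ii}B'_{ii}|\bar A_{ii}\Delta_i^2\Big)^{1/2}\le\max_i|g_ig'_i|^{1/2}\,\Delta^T\bar A^{-1}\Delta .$$
If the maximum is less than one, then $\Delta=0$. ∎

Write $\delta(v)=z^Tv-\operatorname{div}v$ for the Gaussian divergence of a vector field $v$. The next step is a finite-dimensional change of variables of the kind studied by Ramer (1974).

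**Lemma 2.** *If $w$ is injective on a Borel set $\mathcal G\subset\{\|g\|\le1/2\}$, then*
$$\mathrm{TV}(x_m)\le\mathbb P(\mathcal G^c)+\mathbb E\big[\min\{1,|\delta(e)|+\|e\|+\|g\|\};\,\mathcal G\big].$$
*The same holds when the number of steps is a measurable function of $z$, with derivatives taken at a fixed number of steps.*

*Proof.* On $\mathcal G$, the matrix $X=S\operatorname{diag}(g)$ has $\|X\|_F\le\|g\|\le1/2$ and trace $\operatorname{div}e$. The power series for the logarithm gives $|\log\det(I-X)+\operatorname{tr}X|\le\|g\|^2$. Let $\varphi$ be the standard Gaussian density and put $J=\det(I-X)\varphi(w)/\varphi(z)$. Then
$$|\log J|\le|\delta(e)|+\|e\|^2/2+\|g\|^2 .$$
For a Borel set $\mathcal B$, injectivity and the change of variables formula give $\mathbb P(z\in\mathcal B)\ge\mathbb E[J;\,\mathcal G,\,w\in\mathcal B]$. If the number of steps varies, we apply the formula on each of its level sets. Hence
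$$\mathbb P(w\in\mathcal B)-\mathbb P(z\in\mathcal B)\le\mathbb P(\mathcal G^c)+\mathbb E[(1-J)_+;\,\mathcal G],$$
and $(1-J)_+\le\min\{1,|\log J|\}$. ∎

## B Proof of Theorem 1

We may assume that there are more than $m$ distinct eigenvalues and that $\mathcal E=\mathcal E_m\le1/2$. Let $p^*$ attain $\mathcal E$, and write $g^*$ both for the function $1-\sqrt t\,p^*(t)$ and for its vector of values at the $\lambda_i$. This vector is orthogonal to $\mathcal W_0$, which contains $g-g^*$. Therefore
$$g^Tg^*=\mathcal E^2. \tag{7}$$

The function $g^*$ has at least $m$ distinct positive zeros. Otherwise, a polynomial $f$ of degree less than $m$ with the same sign changes would give $\sum_ig^*_i\sqrt{\lambda_i}f(\lambda_i)\ne0$. So $p^*=p_{q^*}$ for some $q^*$ as in (1), and (4) shows that $\mathcal E>0$. We write $\rho^*$ and $h^*$ for the associated functions.

### B.1 The upper bound

The factor $m$ comes from the following fact about least squares with Gaussian weights.

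**Lemma 3.** *Let $\mathcal W$ be an $m$-dimensional subspace containing no coordinate vector, let $\gamma(z)$ minimise $\|Z\gamma\|$ over $a+\mathcal W$, and let $D$ be diagonal with $\|D\|\le1$. Then*
$$\mathbb E\|\gamma\|+\mathbb E|\delta(DZ\gamma)|\le Cm\|a\| .$$

*Proof.* Let $P$ project onto $Z\mathcal W$, so that $P_{ii}<1$ and $\operatorname{tr}P=m$. As $Z\gamma=(I-P)Za$,
$$|z_i\gamma_i|\le\sqrt{1-P_{ii}}\,\|Za\|. \tag{8}$$
A superscript $(i)$ means that $z_i$ has been replaced by $1$, and $(ik)$ that both $z_i$ and $z_k$ have. Put $\phi_\ell(t)=(t^2-1)/(1-\ell+\ell t^2)$. For $k\ne i$, the Sherman–Morrison formula gives
$$\gamma_i=\gamma_i^{(i)}\big(1-\ell\phi_\ell(z_i)\big),\qquad \ell=P_{ii}^{(i)}, \tag{9}$$
$$\gamma_i^{(i)}=\gamma_i^{(ik)}-(P_{ik}\gamma_k)^{(ik)}\phi_\ell(z_k),\qquad \ell=P_{kk}^{(ik)}. \tag{10}$$
Both $(1+t^2)|\phi_\ell(t)|$ and $|t\phi_\ell'(t)|$ are at most $C(1+t^2)^2/(1-\ell+\ell t^2)$. Integrating against the normal density,
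$$\mathbb E\big[(1+z_1^2)|\phi_\ell(z_1)|+|z_1\phi'_\ell(z_1)|\big]\le C/\sqrt{1-\ell}\qquad(0\le\ell<1). \tag{11}$$

Superscripts can be removed at the cost of a constant. A quantity marked $(i)$ is independent of the event $\{1\le z_i^2\le2\}$. On that event, $P_{ii}^{(i)}\le2P_{ii}$, $\|Za\|^{(i)}\le\|Za\|$ and $|\gamma_i^{(i)}|\le2|z_i\gamma_i|$. The first two comparisons also hold with superscript $(ik)$ when both $z_i^2$ and $z_k^2$ lie in $[1,2]$. Consequently,
$$\begin{gathered}\sum_i\mathbb E(\gamma_i^{(i)})^2\le C\|a\|^2,\qquad\sum_i\mathbb E(P_{ii}\|Za\|)^{(i)}\le Cm\|a\|,\\ \sum_{i\ne k}\mathbb E(P_{ii}P_{kk}\|Za\|^2)^{(ik)}\le Cm^2\|a\|^2.\end{gathered} \tag{12}$$

Now $\delta(DZ\gamma)=\sum_iD_{ii}\{(z_i^2-1)\gamma_i-z_i\partial_i\gamma_i\}$. We compare it with $W=\sum_iD_{ii}(z_i^2-1)\gamma_i^{(i)}$. Substitute (9) and integrate the $i$th term over $z_i$. The singular factor in (11) cancels against (8), leaving
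$$\mathbb E|\delta(DZ\gamma)-W|+\sum_i\mathbb E|\gamma_i-\gamma_i^{(i)}|\le C\sum_i\mathbb E(P_{ii}\|Za\|)^{(i)}\le Cm\|a\| .$$
With the first part of (12), this bounds $\mathbb E\|\gamma\|$.

It remains to bound $\mathbb EW^2$, whose diagonal terms sum to at most $C\|a\|^2$. In the $(i,k)$ term, condition on the other coordinates. The expectation factorises, and by (10), (11) and (8) it is at most
$$C\left(\frac{P_{ik}^2|\gamma_i\gamma_k|}{\sqrt{(1-P_{ii})(1-P_{kk})}}\right)^{(ik)}\le C(P_{ii}P_{kk}\|Za\|^2)^{(ik)} .$$
By (12), $\mathbb EW^2\le Cm^2\|a\|^2$. ∎

We apply the lemma to $\mathcal W_s$ and $D_s$, with $a_{s,i}=\rho^*(s)q^*(\lambda_i)/\sqrt{\lambda_i+s}$. There are more than $m$ distinct eigenvalues, so $\mathcal W_s$ contains no coordinate vector.

To bound $a_s$, let $\Sigma$ be the sum of the reciprocals of the roots of $q^*$. Then $\exp(-s\Sigma)\le\rho^*(s)\le(1+s\Sigma)^{-1}$. It follows that $\int\rho^*d\nu\le\Sigma^{-1/2}$ and $h^*(t)\ge\eta(t\Sigma)$, where
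$$\eta(u)=\int\frac{\exp(-us)}{1+s}\,d\nu=\frac1{\sqrt u}\int\frac{u\exp(-s)}{u+s}\,d\nu .$$
For $u=t\Sigma\le1$ we have $g^*(t)\ge(1-u)\eta(u)$, which tends to one as $u\to0$. Since $g_i^*\le1/2$, every $\lambda_i\Sigma\ge c$. As $\sqrt u\,\eta(u)$ is increasing, $\sqrt{\lambda_i}\,h^*(\lambda_i)\ge c\Sigma^{-1/2}$. Therefore
$$|a_{s,i}|\le C\Sigma^{1/2}\rho^*(s)|g_i^*| .$$
Integrating Lemma 3 and the inequality $\|Z\gamma_s\|\le\|Za_s\|$ against $\nu$, we obtain
$$\mathbb E\|g\|+\mathbb E|\delta(e)|\le Cm\mathcal E,\qquad\|e\|\le C\|Zg^*\|. \tag{13}$$
Part (a) follows from Lemmas 1 and 2 with $\mathcal G=\{\|g\|\le1/2\}$, and Markov's inequality. ∎

### B.2 Recovering $g$ from $Zg$

**Lemma 4.** *Let $U$ have $d$ orthonormal columns, let $X$ be a random diagonal matrix, and put $G=U^TX^2U$. Let $\sigma>0$, and suppose that $\mathbb E[\sigma^2/(X_{jj}^2+\sigma^2)]\le\omega$ for all $j$. Then*
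$$\mathbb E(G+\sigma^2I)^{-1}\preceq\omega\sigma^{-2}I,\qquad\mathbb P(\lambda_{\min}(G)<\sigma^2)\le2d\omega .$$

*Proof.* The first claim follows from the standard inequality $(U^TYU)^{-1}\preceq U^TY^{-1}U$ with $Y=X^2+\sigma^2I$. The second is Markov's inequality for the trace. ∎

Let $U$ be an orthonormal basis of the span of $\mathcal W_0$ and the vector of ones. This space has dimension at most $2m$. It contains $g^*$ and the vector $g$ of every step up to $m$. With $X=Z$ we may take $\omega=2\sigma$, so $\Xi_1=\lambda_{\min}(U^TZ^2U)^{-1/2}$ satisfies
$$\|g\|\le\Xi_1\|e\|,\qquad\mathbb P(\Xi_1>t)\le8m/t. \tag{14}$$
This does not use the standing assumptions of the present appendix.

Similarly, the arrays $(g_ig_k)_{i\ne k}$ lie in a fixed space of dimension at most $4m^2$. With weights $z_iz_k$ we may take $\omega=\sigma^{7/8}\,\mathbb E|z_1z_2|^{-7/8}$. So there is a random variable $\Xi_2$ with
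$$\Lambda:=\Big(\sum_{i\ne k}g_i^2g_k^2\Big)^{1/2}\le\Xi_2\|e\|^2,\qquad\mathbb P(\Xi_2>t)\le Cm^2t^{-7/8}. \tag{15}$$

### B.3 The lower bounds

Put $\beta=g^*/\mathcal E$, and let $\chi$ clip its argument to $[-4,4]$. We use two statistics $\Phi$, each with $\mathbb E\Phi(z)=0$ and $\operatorname{Var}\Phi(z)\le2$. For both,
$$\mathbb P(|\Phi(z)|\le3)\ge7/9,\qquad8\,\mathrm{TV}(x_m)\ge\mathbb E\chi(\Phi(z))-\mathbb E\chi(\Phi(w)). \tag{16}$$

*Proof of (b).* Write $[f]=\sum_iz_i^2f(\lambda_i)$. Since $\|w\|=\|z\|$, we have $[g]=\|e\|^2/2$. Formula (3) shows that $p^*(-s)>0$ for $s\ge0$, because $q^*(-s)$ increases with $s$. The polynomial $tp^*(t)+sp^*(-s)\rho(s)q(t)$ has degree at most $m$ and is divisible by $t+s$. By (4) and (5), therefore,
$$[g(1-g^*)]=\int\rho(s)\Big[\frac{tp^*q}{t+s}\Big]d\nu=-\int s\rho(s)^2p^*(-s)\Big[\frac{q^2}{t+s}\Big]d\nu\le0 .$$
Thus $[gg^*]\ge\|e\|^2/2$. For $\Phi(y)=\sum_i\beta_i(y_i^2-1)$, this and $g_i^*\le1/2$ give
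$$\Phi(z)-\Phi(w)=\mathcal E^{-1}[g^*(2g-g^2)]\ge\|e\|^2/(2\mathcal E). \tag{17}$$

Let $G=U^TZ^2U$, $v=U^Tg^*$ and $\sigma=1/(64m)$. If $\lambda_{\min}(G)\ge\sigma^2$, then $G^{-1}\preceq2(G+\sigma^2I)^{-1}$. So Lemma 4 and Markov's inequality give $v^TG^{-1}v\le Cm\mathcal E^2$ with probability at least $3/4$. By (7) and Cauchy–Schwarz, $\mathcal E^4\le\|e\|^2v^TG^{-1}v$. Hence, with probability at least $1/2$, both $\|e\|^2\ge c\mathcal E^2/m$ and $|\Phi(z)|\le3$. Now (16) and (17) prove (b). ∎

*Proof of (c).* By (7), the statistic $\sum_i\beta_i\log|y_i|$ moves by $-\mathcal E$ to first order, whatever $z$ may be. We truncate it and bound the remainder. Put
$$L=\log(1/\mathcal E),\qquad\sigma=\mathcal E^4,\qquad\psi(t)=\log\max\{|t|,\sigma\},$$
and let $\Phi(y)=\sum_i\beta_i(\psi(y_i)-\mathbb E\psi(z_1))$. Then $\operatorname{Var}\Phi(z)\le\operatorname{Var}\log|z_1|=\pi^2/8$. By (7),
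$$R:=\Phi(w)-\Phi(z)+\mathcal E=\sum_i\beta_i\{\psi(w_i)-\psi(z_i)+g_i\}.$$

By (13) and Gaussian concentration, $\|e\|^2\le CL\mathcal E^2\le1$ outside an event of probability $\mathcal E^2$. Outside that event, we bound the absolute value of the term in braces as follows.

- If $|z_i|<2\sigma$, it is at most $3|g_i|$, because $\psi$ is $\sigma^{-1}$-Lipschitz.
- If $|z_i|\ge2\sigma$ and $|g_i|\le1/2$, it is $|\log(1-g_i)+g_i|\le g_i^2$.
- Otherwise $|z_i|\le2\|e\|\le2$, and it is at most $2|g_i|+\log(2/\sigma)\le CLg_i^2$.

Put $Y=\|g\|\sum_i|\beta_ig_i|$ and $\tilde\beta_i=\beta_i1\{|z_i|<2\sigma\}$. Then $\sum_i|\beta_i|g_i^2\le Y$ and $(\sum_i|\tilde\beta_ig_i|)^2\le\|\tilde\beta\|Y$. Thus
$$|R|\le CLY+3\|\tilde\beta\|,\qquad\mathbb E\|\tilde\beta\|\le2\mathcal E^2 .$$

Let $\hat g$ be $g$ with its largest coordinate in absolute value deleted. Since $\beta^Tg=\mathcal E$, we have $\sum_i|\beta_ig_i|\le\mathcal E+2\|\hat g\|$. Also $\Lambda^2=\sum_ig_i^2(\|g\|^2-g_i^2)\ge\|g\|^2\|\hat g\|^2$. So $Y\le\mathcal E\|g\|+2\Lambda$, and (13) and (15) give
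$$\mathbb E\min\{1,|R|\}\le C\{mL\mathcal E^2+m^2(L\mathcal E)^{7/4}\}\le Cm^2\mathcal E^{5/3}.$$
By (16), $8\,\mathrm{TV}(x_m)\ge\frac79\mathcal E-Cm^2\mathcal E^{5/3}$. This is at least $\mathcal E/2$ when $\mathcal E\le c/m^3$. ∎

## C Proof of Proposition 1

Take $t_0=0$, $t_1=\zeta\in(0,1)$ and $t_i=i$ for $2\le i\le m$, and put $\lambda_i=1+\theta t_i$ with $\theta>0$. Let $b$ be a unit vector proportional to the divided difference weights $1/\prod_{k\ne i}(t_i-t_k)$. It spans the orthogonal complement of $\{(f(\lambda_i))_i:\deg f<m\}$ for every $\theta$.

Choose the sign of $b$ so that $\alpha=\sum_ib_i\lambda_i^{-1/2}>0$. This choice is independent of $\theta$, because the $m$th derivative of $t^{-1/2}$ has constant sign. Then
$$\sum_ib_i\lambda_i^{-1/2}g_i=\alpha,\qquad\mathcal E_m=\alpha\Big(\sum_ib_i^2/\lambda_i\Big)^{-1/2}.$$
By (5), the vector $(z_i^2q(\lambda_i))_i$ is proportional to $b$. As $\theta\to0$, we have $\mathcal E_m\to0$ and, by (4), $h(\lambda_i)/h(\lambda_k)\to1$. Hence
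$$\frac{g_i}{\mathcal E_m}\to\frac{b_i}{b_i^2+z_i^2\Gamma_i},\qquad\Gamma_i=\sum_{k\ne i}b_k^2/z_k^2 .$$

Choose $\mathcal I\subset\{2,\dots,m\}$, of size at least $(m-1)/2$, on which $b_i$ has constant sign. Let $\Phi(y)=\prod_{i\in\mathcal I}\min\{1,|y_i/b_i|\}$, and let $\Phi_{-i}$ omit the $i$th factor. The function $\Phi$ is Lipschitz with values in $[0,1]$, and $\|e\|\le C\mathcal E_m\|z\|$ by (13). Apply dominated convergence to $(\Phi(z)-\Phi(w))/\mathcal E_m$, and substitute $z_i=|b_i|u$ in the $i$th term of the limit. This gives
$$\liminf_{\theta\to0}\frac{\mathrm{TV}(x_m)}{\mathcal E_m}\ge\sum_{i\in\mathcal I}\int_{-1}^1|u|\,\varphi(b_iu)\,\mathbb E\frac{\Phi_{-i}(z)}{1+u^2\Gamma_i}\,du .$$
Now let $\zeta\to0$. Then $b_0^2,b_1^2\to1/2$ and the other $b_i\to0$. So $\Phi_{-i}(z)\to1$ and $\Gamma_i\to(z_0^{-2}+z_1^{-2})/2$, and each integral tends to the same positive absolute constant. Taking first $\zeta$ and then $\theta$ small proves the proposition. ∎

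## D Proof of Theorem 2

We must show that $z$ is unlikely to be close to a point at which the stopping time changes. The next lemma follows the strong anticoncentration method of Kane (2012), iterated over derivatives as in Kelley and Meka (2022). We include a proof to obtain the dependence on the degree that we need.

**Lemma 5.** *Let $f\not\equiv0$ be a polynomial of degree at most $d$, where $d\ge1$, and let $0<r\le1/6$. The probability that $f$ has a zero within distance $r$ of $z$ is at most $Cdr\log^2(d/r)$.*

*Proof.* We first show that, for a vector-valued polynomial $F$ of degree at most $d$ and $0<u\le1/2$,
$$\mathbb P\big(u\|\nabla F(z)\|_F>\|F(z)\|\big)\le Cdu\log(1/u). \tag{18}$$
Assume $F\not\equiv0$. Let $\xi$ and $z'$ be further independent standard Gaussian vectors, and put $\phi(\theta)=\xi^TF(z\cos\theta+z'\sin\theta)$. This is a trigonometric polynomial of degree at most $d$. Factorising it gives
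$$|\phi'/\phi|\le d+\sum_k|\exp(\mathrm i\theta)-\zeta_k|^{-1},$$
with at most $2d$ complex roots $\zeta_k$. So the average of $\min\{1,u|\phi'/\phi|\}$ over $\theta$ is at most $Cdu\log(1/u)$. By rotation invariance, the same bound holds for $\mathbb E\min\{1,u|\phi'(0)/\phi(0)|\}$.

Given $z$, the variable $\phi'(0)=\xi^T\nabla F(z)z'$ has second moment $\|\nabla F\|_F^2$ and fourth moment at most $9\|\nabla F\|_F^4$. By the Paley–Zygmund inequality, $|\phi'(0)|\ge\|\nabla F\|_F/2$ with probability at least $1/16$. Also $|\phi(0)|>3\|F\|$ with probability less than $0.003$. On the event in (18), therefore, $u|\phi'(0)/\phi(0)|\ge1/6$ with conditional probability at least $1/20$. This proves (18).

Apply (18) to the tensor $\nabla^{k-1}f$ with $u=3r/k$, for $k=1,\dots,d$. Outside an event of the stated probability, $\|\nabla^kf(z)\|_F\le k!(3r)^{-k}|f(z)|$ for all $k$. Taylor's formula then gives $|f(z+\Delta)-f(z)|\le|f(z)|/2$ whenever $\|\Delta\|\le r$. Finally, $f(z)\ne0$ almost surely. ∎

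To prove the theorem, we may assume that $\varepsilon\le1/12$, and that $m$ is at most the number of distinct eigenvalues, since $M$ never exceeds that number. Put $L=\log(m/\varepsilon)$. The quantities $g$, $e$ and $w$ now refer to step $M$, so that $\|e\|\le\varepsilon$.

The coefficients of the $j$th residual polynomial solve a non-singular $j\times j$ system whose entries are quadratic in $z$. Let $d_j(z)$ be its determinant. By Cramer's rule, $f_j=d_j^2(\|r_j\|^2-\varepsilon^2)$ is a polynomial of degree at most $4j+2$. It is not identically zero, because $\|r_j\|$ is homogeneous of degree one in $z$.

Let $\mathcal G$ be the set on which $M\le m$, $\|g\|\le1/2$, and none of $f_1,\dots,f_m$ has a zero within distance $2\varepsilon$. By (14) and Lemma 5,
$$\mathbb P(\mathcal G^c)\le\mathbb P(M>m)+Cm^2\varepsilon L^2 .$$
If two points of $\mathcal G$ have the same image, they are at most $2\varepsilon$ apart. Each $f_j$ then has the same sign at both, so they have the same stopping time, and they coincide by Lemma 1. Thus Lemma 2 applies.

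It remains to bound the divergence on $\mathcal G$. By Lemma 1,
$$\delta(e)=\sum_i(z_i^2-1)g_i+\sum_i(1-S_{ii})g_i .$$
With $U$ as in (14), the first sum is at most $\|g\|\,\|U^T(z_i^2-1)_i\|$ in absolute value. Bernstein's inequality, applied to each column of $U$, bounds the last factor by $C\sqrt mL$ outside an event of probability $\varepsilon$.

For the second sum, a ratio of sums is at most the sum of the ratios, so
$$(P_s)_{ii}=\max_{\deg f<M}\frac{z_i^2(\lambda_i+s)f(\lambda_i)^2}{\sum_kz_k^2(\lambda_k+s)f(\lambda_k)^2}\le(P_0)_{ii}+(V_MV_M^T)_{ii}.$$
Hence $\sum_i|1-S_{ii}|\le4m$. Outside the exceptional event, (14) now gives $|\delta(e)|+\|e\|+\|g\|\le\varepsilon+CmL\varepsilon\,\Xi_1$. Integrating the tail bound in (14),
$$\mathbb E\min\{1,CmL\varepsilon\,\Xi_1\}\le Cm^2\varepsilon L^2 ,$$
and Lemma 2 yields (2). ∎
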